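# Accelerating Nonconvex Federated Learning Under Second-Order Data Heterogeneity and Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under second-order data heterogeneity $\delta$, SABER finds an $\varepsilon$-stationary point of an average of $M$ nonconvex losses with $O(M+\sqrt M\delta\Delta\varepsilon^{-2})$ client contacts, where $\Delta$ bounds the initial gap. We give a method with stateless clients that always meets this bound and automatically improves on it when the average loss has higher-order smoothness. At high accuracy, its expected cost is $O(M^{3/4}\delta^{1/2}L_2^{1/4}\Delta\varepsilon^{-7/4})$ if the average has an $L_2$-Lipschitz Hessian, and $O(M^{3/4}\delta^{1/2}L_3^{1/6}\Delta\varepsilon^{-5/3})$ if it has an $L_3$-Lipschitz third derivative. The bounds have no logarithmic factors, and no loss needs a Lipschitz gradient. The method uses function values, gradients and local proximal steps. It needs $\delta$ and $\Delta$, but neither the order nor the constant of smoothness. We prove matching lower bounds, in sufficiently high dimension, for all randomized algorithms that access clients through these three oracles, with any fixed number of local calls per contact.

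## 1 INTRODUCTION

In federated learning, a server minimizes

$$f(\mathbf w)\stackrel{\rm def}{=}\frac1M\sum_{m=1}^Mf_m(\mathbf w),\qquad \mathbf w\in\mathbb R^d,$$

where only client $m$ has access to $f_m$. The goal is a point with $\|\nabla f(\mathbf w)\|\le\varepsilon$, and the main cost is communication. Local computation can reduce this cost when the clients have similar curvature, even if their gradients are far apart.

Mishchenko et al. (2024) made this precise for their method SABER. Suppose a full gradient is computed with probability $p$ and the stepsize is $\eta\le\sqrt p/(4\delta)$. Their Theorem 1 bounds the expected squared gradient norm, averaged over $K$ iterations, by $16\Delta/(\eta K)$. For $p=1/M$ this gives $O(M+\sqrt M\delta\Delta\varepsilon^{-2})$ contacts. To our knowledge, this is still the best order known for nonconvex problems in terms of $\delta$.

We determine how far the bound can be improved when $f$ has a Hölder continuous second or third derivative.

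- **A faster method.** Theorem 1 contains the SABER complexity as its worst case. For every smoothness order $q\in(1,3]$, the same algorithm achieves the exponent $3/2+1/(2q)$ in place of $2$, and depends on $\sqrt\delta$ in place of $\delta$.
- **Parallel cohorts.** If the heterogeneity bound holds for each client, contacting $S\le\sqrt M$ clients at a time divides the number of rounds by $S$.
- **Optimality.** In the value, gradient and proximal oracle model, Theorem 2 matches these dimension-free bounds up to a universal constant, for all values of the parameters.

| Method | Assumptions | Leading term as $\varepsilon\to0$ |
|---|---|---|
| SABER; Jiang et al. (2025) | heterogeneity $\delta$ | $\sqrt M\delta\Delta\varepsilon^{-2}$ |
| FastCubic, as analyzed by Q. Zhou (2026) | mean-square smoothness $\bar L$, and $L_2$ | $\widetilde O(M^{3/4}\bar L^{1/2}L_2^{1/4}\Delta\varepsilon^{-7/4})$ |
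| Theorem 1, $q=2$ | $\delta$ and $L_2$ | $M^{3/4}\delta^{1/2}L_2^{1/4}\Delta\varepsilon^{-7/4}$ |
| Theorem 1, $q=3$ | $\delta$ and $L_3$ | $M^{3/4}\delta^{1/2}L_3^{1/6}\Delta\varepsilon^{-5/3}$ |

One can always take $\delta\le\bar L$, and the gap can be infinite. For example, take the factorization losses $f_m(\mathbf w)=\frac14\|\mathbf w\mathbf w^\top-\Sigma_m\|_F^2$ with symmetric $\Sigma_m$. Then $\bar L=\infty$ and $L_3=6$, while $\delta$ measures only how far the $\Sigma_m$ are from their mean.

## 2 RELATED WORK

**Second-order heterogeneity.** For strongly convex problems, Khaled and Jin (2023) and Lin et al. (2023) combine client sampling with acceleration. Wang (2026) studies capped participation and proves lower bounds for zero-respecting methods. For nonconvex problems, SPAM (Karagulyan et al., 2024) avoids full gradients under a variance assumption, and Jiang et al. (2025) keep the $\sqrt M\delta\varepsilon^{-2}$ rate while reducing synchronization. Our inner loop is SABER with a stopping rule and a final check. Its estimator comes from SARAH and PAGE (Nguyen et al., 2017; Li et al., 2021).

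**Higher-order smoothness.** For one function with a Lipschitz gradient, Carmon et al. (2017) obtained the exponents $7/4$ and $5/3$, up to a logarithm. We use their idea of running a convex method on a regularized objective and turning any observed failure of convexity into descent. Li and Lin (2023) removed the logarithm for Lipschitz Hessians, and Marumo and Takeda (2025) adapt to Hölder Hessians. For finite sums, the closest results are FastCubic (Agarwal et al., 2017) and its analysis by Q. Zhou (2026). They also certify approximate second-order stationarity, which we do not, but they need Lipschitz gradients.

**Proximal acceleration.** Our momentum coefficients are those of OGM-G (Kim and Fessler, 2021), whose proximal forms appear in Lee et al. (2021). Solving proximal subproblems by an inner method, as in Catalyst (Lin et al., 2015), normally costs a logarithm. Carmon et al. (2022) avoid it for convex problems. We avoid it through Lemma 2, which bounds the error of an extrapolated warm start with no upper bound on curvature.

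**Lower bounds.** Gated chains and the radial map we use go back to Carmon et al. (2020). D. Zhou (2026) and Zhang et al. (2026a,b) proved sharp bounds for a single function. Peng et al. (2026) spread a hidden signal over all components to show that PAGE is optimal. Q. Zhou (2026) obtains the factor $M^{3/4}$ under mean-square smoothness, counting individual derivative queries. We borrow three devices used there and credited to earlier work: quadratic bridges, scheduled disclosure of blocks, and conditioning of Haar matrices. Splitting odd and even links between clients is due to Arjevani and Shamir (2015). Our bridge branches over the clients at every link, which makes it resist proximal steps and repeated local computation.

## 3 METHOD AND CONVERGENCE THEORY

### 3.1 ASSUMPTIONS

Throughout, $M\ge2$, each $f_m$ is continuously differentiable, and $f_*=\inf f>-\infty$. We know a number $\Delta>0$ such that $f-f_*\le\Delta$ at the starting point. Constants $c,C$, with or without indices, are positive and universal, as are those hidden in $O(\cdot)$.

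**Assumption 1.** For a known $\delta>0$ and all $\mathbf x,\mathbf y$,

$$\frac1M\sum_{m=1}^M\|\nabla(f_m-f)(\mathbf x)-\nabla(f_m-f)(\mathbf y)\|^2\le\delta^2\|\mathbf x-\mathbf y\|^2.$$

We say that it holds *uniformly* if each $\nabla(f_m-f)$ is $\delta$-Lipschitz.

A *contact* is an exchange with one client chosen by the server. A *round* consists of at most $S$ simultaneous contacts. We call $S$ *admissible* if $S=1$, or if $S\le\sqrt M$ and Assumption 1 holds uniformly. Each contact of our method carries $O(1)$ vectors and scalars. A *full evaluation* of $f$ and $\nabla f$ takes $\lceil M/S\rceil$ rounds.

For $q\in(1,3]$, let $L_q$ be the least constant such that, in operator norm,

$$\|\nabla^{\lceil q\rceil}f(\mathbf x)-\nabla^{\lceil q\rceil}f(\mathbf y)\|\le L_q\|\mathbf x-\mathbf y\|^{q+1-\lceil q\rceil}\quad\text{for all }\mathbf x,\mathbf y.$$

Set $L_q=\infty$ if the derivative or the constant does not exist. For $L\in[0,\infty]$, define

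$$A\stackrel{\rm def}{=}\frac{\delta\Delta}{\sqrt M\varepsilon^2},\qquad B\stackrel{\rm def}{=}\frac{\Delta L^{1/q}}{\varepsilon^{1+1/q}},\qquad \mathcal C_q(L)\stackrel{\rm def}{=}M\Big(1+\min\big\{A,\sqrt{A(1+B)}\big\}\Big).$$

Up to a universal factor, $\mathcal C_q(L)$ equals

$$M+\min\left\{\frac{\sqrt M\delta\Delta}{\varepsilon^2},\ \frac{M^{3/4}\sqrt{\delta\Delta}}{\varepsilon}+\frac{M^{3/4}\delta^{1/2}L^{1/(2q)}\Delta}{\varepsilon^{3/2+1/(2q)}}\right\}.$$

### 3.2 ALGORITHM

Fix an admissible $S$, and put

$$\eta=\frac{S}{8\sqrt M\delta},\qquad\lambda=\frac{700\delta}{\sqrt M}.$$

The first routine applies to $F=f+r$, where $r$ is a known, possibly empty, sum of nonnegative multiples of squared distances to points.

**Epoch$(F,\mathbf w_0,\xi)$.** Set $\rho=\eta\xi/4$ and $\mathbf v_0=\nabla f(\mathbf w_0)$. For $t=0,1,\dots$:

1. Any client $m$ forms
$$P_t(\mathbf w)=f_m(\mathbf w)+r(\mathbf w)+\langle\mathbf v_t-\nabla f_m(\mathbf w_t),\mathbf w-\mathbf w_t\rangle+\frac1{2\eta}\|\mathbf w-\mathbf w_t\|^2$$
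and returns $\mathbf w_{t+1}$ with $P_t(\mathbf w_{t+1})\le P_t(\mathbf w_t)$ and $\|\nabla P_t(\mathbf w_{t+1})\|\le\xi/4$.
2. Let $s_t=\|\mathbf w_{t+1}-\mathbf w_t\|$. Leave the loop if $s_t\le\rho$ or $\sum_{i\le t}s_i^2\ge M\rho^2/S$.
3. Sample $j_1,\dots,j_S$ independently and uniformly, and set $\mathbf v_{t+1}=\mathbf v_t+\frac1S\sum_i(\nabla f_{j_i}(\mathbf w_{t+1})-\nabla f_{j_i}(\mathbf w_t))$.

After the loop, test by a full evaluation whether the last point $\mathbf w$ satisfies

$$F(\mathbf w)\le F(\mathbf w_0)-\frac{\xi^2}{\lambda},\qquad\text{or}\qquad F(\mathbf w)\le F(\mathbf w_0)\ \text{ and }\ \|\nabla F(\mathbf w)\|\le\xi.\tag{1}$$

Return $\mathbf w$ if it does. Otherwise start again from $\mathbf w_0$.

Epochs are grouped into cycles. A cycle starts at $\mathbf x_0$ and tries either to lower $f$ by $\Phi$ or to find an $\varepsilon$-stationary point. Its parameters are

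$$\gamma=\frac{\varepsilon^2}{49\Phi},\qquad R=\frac{240\Phi}{\varepsilon},\qquad N=\Big\lceil\sqrt{\lambda/\gamma}\Big\rceil,$$

$$\theta_N=1,\qquad\theta_k=\tfrac12+\sqrt{\tfrac14+\theta_{k+1}^2}\ \ (0\le k<N),\qquad\xi_k=\frac{\theta_k}{\theta_1}\sqrt{\frac{\lambda\Phi}{N}}.$$

It works with the regularized objective and its Bregman divergence,

$$\psi(\mathbf x)\stackrel{\rm def}{=}f(\mathbf x)+\gamma\|\mathbf x-\mathbf x_0\|^2,\qquad D(\mathbf x,\mathbf z)\stackrel{\rm def}{=}\psi(\mathbf x)-\psi(\mathbf z)-\langle\nabla\psi(\mathbf z),\mathbf x-\mathbf z\rangle.$$

**Search$(\mathbf x,\Pi)$.** Here $\Pi\ni\mathbf x$ is an affine subspace of dimension at most two. In orthonormal coordinates centered at $\mathbf x$, evaluate $f$ on the grid $\{\pm R,\pm R/3\}^{\dim\Pi}$. Interpolate these values by a polynomial of degree at most three in each coordinate. Return a minimizer of this polynomial on $\{\mathbf z\in\Pi:\|\mathbf z-\mathbf x\|\le R\}$, together with its value of $f$. This takes at most 17 full evaluations.

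**Cycle$(\mathbf x_0,\Phi)$.** The server keeps an affine function $\ell_k$ with gradient $\mathbf u_k$. Initially $\ell_0\equiv f(\mathbf x_0)-\Phi$ and $\mathbf x_{-1}=\mathbf x_0$. For $k=1,\dots,N$:

1. Define
$$\phi_k(\mathbf x)=\psi(\mathbf x)+\frac\lambda2\Big\|\mathbf x-\mathbf x_{k-1}+\frac{\theta_k-1}{\lambda}\mathbf u_{k-1}\Big\|^2,\qquad\tilde{\mathbf x}_k=\mathbf x_{k-1}+\frac{\theta_k}{\theta_{k-1}}(\mathbf x_{k-1}-\mathbf x_{k-2}).$$
Let $\mathbf z$ be whichever of $\mathbf x_{k-1},\tilde{\mathbf x}_k$ has the smaller value of $\phi_k$.
2. Set $\mathbf z\leftarrow{\rm Epoch}(\phi_k,\mathbf z,\xi_k)$.
3. If $\psi(\mathbf z)<\ell_{k-1}(\mathbf z)$, choose $1\le i<k$ with $D(\mathbf z,\mathbf x_i)<0$, run Search$(\mathbf z,{\rm aff}\{\mathbf z,\mathbf x_i\})$, and report *failure*.
4. If $\|\nabla\phi_k(\mathbf z)\|>\xi_k$, go back to line 2.
5. Set $\mathbf x_k=\mathbf z$, run Search$(\mathbf x_{k-1},{\rm aff}\{\mathbf x_{k-2},\mathbf x_{k-1},\mathbf x_k\})$, and set
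$$\ell_k(\mathbf x)=\Big(1-\frac1{\theta_k}\Big)\ell_{k-1}(\mathbf x)+\frac1{\theta_k}\big(\psi(\mathbf x_k)+\langle\nabla\psi(\mathbf x_k),\mathbf x-\mathbf x_k\rangle\big).$$

At the end, report *success* with $\mathbf x_N$ if $\|\nabla f(\mathbf x_N)\|\le\varepsilon$, and failure otherwise. Two rules take priority over these lines:

- As soon as Epoch or Search returns a point with $f\le f(\mathbf x_0)-\Phi$, stop and report *descent* with that point.
- Report failure instead of starting more than $C_2N$ epochs, where $C_2$ is the constant fixed in Appendix A.4.

The index in line 3 exists. Indeed, $\ell_{k-1}$ is a convex combination of $\ell_0$ and the earlier tangent planes, and $\ell_0(\mathbf z)<\psi(\mathbf z)$ in the absence of descent.

**Algorithm 1.** Let $\mathbf x$ be the starting point and $\Phi=\Delta$. While $\Phi>\varepsilon^2/\lambda$, run Cycle$(\mathbf x,\Phi)$. On success, output the reported point. On descent, replace $\mathbf x$ by the reported point. On failure, halve $\Phi$. If the while loop ends, repeat $\mathbf x\leftarrow{\rm Epoch}(f,\mathbf x,\varepsilon)$ until $\|\nabla f(\mathbf x)\|\le\varepsilon$, and output $\mathbf x$.

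Clients keep nothing between contacts. The server stores the iterates and tangent planes of the current cycle.

### 3.3 CONVERGENCE

All proofs are in Appendix A. Randomness and heterogeneity enter the analysis only through the first lemma.

**Lemma 1.** *Under Assumption 1 with admissible $S$, every $P_t$ has a minimizer, and Epoch returns a point satisfying (1) after $O(M/S)$ rounds in expectation.*

Fix $q\in(1,3]$ and let $\Phi_*\stackrel{\rm def}{=}c_0\varepsilon^{1+1/q}L_q^{-1/q}$, with $c_0$ chosen in Appendix A.2. Within a cycle, call $\mathbf z$ *regular* if $f(\mathbf z)>f(\mathbf x_0)-\Phi$ and $\psi(\mathbf z)\le f(\mathbf x_0)+\Phi$. Since $\gamma R^2\ge1152\Phi$, regular points satisfy

$$\|\mathbf z-\mathbf x_0\|\le\sqrt{2\Phi/\gamma}\le R/24.\tag{2}$$

A search without descent yields convexity inequalities and also shows that extrapolation is accurate.

**Lemma 2.** *Let $\Phi\le\Phi_*$, let $\mathbf x$ be regular, and suppose Search$(\mathbf x,\Pi)$ gives no descent.*

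*(a) For every regular $\mathbf z\in\Pi$,*
$$\min\{D(\mathbf x,\mathbf z),D(\mathbf z,\mathbf x)\}\ge\max\Big\{\frac\gamma2\|\mathbf z-\mathbf x\|^2,\ \frac14\nabla^2\psi(\mathbf x)[\mathbf z-\mathbf x,\mathbf z-\mathbf x]\Big\}.$$

*(b) Suppose $\mathbf x+\mathbf a,\mathbf x-\mathbf b\in\Pi$ are regular and $\omega=D(\mathbf x,\mathbf x+\mathbf a)+D(\mathbf x-\mathbf b,\mathbf x)\le2\Phi$. Then $D(\mathbf x+\beta\mathbf b,\mathbf x+\mathbf a)\le C_1\omega$ for all $\beta\in[0,1]$.*

Write $D_k=D(\mathbf x_{k-1},\mathbf x_k)$ and $\mathbf d_k=\nabla\psi(\mathbf x_k)-\mathbf u_{k-1}$. Our Lyapunov function is

$$\mathcal L_0\stackrel{\rm def}{=}\frac\Phi{\theta_1^2},\qquad\mathcal L_k\stackrel{\rm def}{=}\frac{\psi(\mathbf x_k)-\ell_{k-1}(\mathbf x_k)}{\theta_k^2}+\frac{\|\mathbf u_k\|^2}{2\lambda}.$$

Its first term is nonnegative because $\mathbf x_k$ passed the test in line 3.

**Lemma 3.** *Let $\Phi\le\Phi_*$ and suppose a cycle has completed $j\ge0$ iterations. Then $\mathbf x_0,\dots,\mathbf x_j$ are regular, and so is every output of Epoch in iteration $j+1$ that does not give descent. Moreover, $D_1,\dots,D_j$ are nonnegative, their sum is at most $2\Phi$, and*

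$$\mathcal L_j+\sum_{k=1}^j\frac1{\theta_k^2}\Big(D_k+\frac{\|\mathbf d_k\|^2}{4\lambda}\Big)\le\frac{2\Phi}{\theta_1^2}.\tag{3}$$

By Lemma 2(b), the sum in (3) also controls the errors of the warm starts. An iteration therefore needs only a constant number of epochs on average, which gives the next lemma.

**Lemma 4.** *A cycle with $\Phi\le\Phi_*$ never reports failure.*

**Theorem 1.** *Let Assumption 1 hold and let $S$ be admissible. Algorithm 1 terminates almost surely, and its output satisfies $\|\nabla f\|\le\varepsilon$. Simultaneously for all $q\in(1,3]$, it uses in expectation*

$$O\big(\mathcal C_q(L_q)\big)\ \text{contacts}\qquad\text{and}\qquad O\big(\mathcal C_q(L_q)/S\big)\ \text{rounds}.$$

The case $L_q=\infty$ is the SABER complexity. Restarts also give an accelerated linear rate without convexity, after an initial cost that does not depend on the target accuracy.

**Corollary 1.** *Suppose in addition that $L_q<\infty$ and $\|\nabla f\|^2\ge2\mu(f-f_*)$ everywhere, for a known $\mu>0$. Let $B_0=\Delta L_q^{1/q}(\mu\Delta)^{-(q+1)/(2q)}$. For $0<\varepsilon'\le\Delta/2$, a point with $f-f_*\le\varepsilon'$ can be found with an expected number of contacts*

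$$O\left(\Big(M+M^{3/4}\sqrt{\delta/\mu}\Big)\log\frac\Delta{\varepsilon'}+\frac{M^{3/4}\sqrt{\delta B_0/\mu}}{q-1}\right).$$

## 4 LOWER BOUND

An *oracle call* to client $m$ specifies $\mathbf z$ and any $\eta>0$. It returns $f_m(\mathbf z)$, $\nabla f_m(\mathbf z)$, and a least-norm minimizer of $f_m+\frac1{2\eta}\|\cdot-\mathbf z\|^2$ if a minimizer exists. A contact may contain up to $J$ adaptive calls, and the server sees every answer. Clients, queries and output may be any measurable functions of the history and of private randomness. With exact local solves, SABER and Algorithm 1 fit this model with constant $J$.

The hard instance has $K$ blocks with $T\ge2$ links each. Let $n=\lfloor M/2\rfloor$ and let $\bar d$ be large. A block has variables $\mathbf x_j\in\mathbb R^{n^j\bar d}$ for $0\le j\le T$.

For $1\le j\le T$ and $1\le i\le n$, draw independent Haar orthogonal matrices $O_{j,i}$ of size $n^{j-1}\bar d$. They define isometries

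$$U_j\mathbf x=n^{-1/2}(O_{j,1}\mathbf x,\dots,O_{j,n}\mathbf x).$$

Draw an independent uniform unit vector $\mathbf r_0\in\mathbb R^{\bar d}$ and put $\mathbf r_j=U_j\mathbf r_{j-1}$. With $a_0=a_T=\sqrt T$ and $a_j=T$ otherwise, define

$$Q(\mathbf x)=\frac12\|\mathbf x_0\|^2+\frac12\|\mathbf x_T\|^2+\frac12\sum_{j=1}^T\|a_j\mathbf x_j-a_{j-1}U_j\mathbf x_{j-1}\|^2.$$

Take $K$ independent copies, marked by a superscript $b$. Let $\kappa=1/1000$, $\zeta=1/4000$ and $h(t)=2+\arctan t$. Fix a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,\kappa]$, $\sigma=1$ on $[2\kappa,\infty)$ and $0\le\sigma'\le2/\kappa$. Set

$$p_b(\mathbf x)=\frac{\langle\mathbf r_T^b,\mathbf x_T^b\rangle}{\sqrt{1+\|\mathbf x_T^b\|^2}},\qquad F(\mathbf x)=\sum_{b=1}^KQ^b(\mathbf x^b)-\langle\mathbf r_0^1,\mathbf x_0^1\rangle-\sum_{b=1}^{K-1}\sigma(p_b(\mathbf x))\,h(\langle\mathbf r_0^{b+1},\mathbf x_0^{b+1}\rangle).$$

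We call the $b$-th term of the last sum *gate $b$*.

**Lemma 5.** *If $\|\nabla F(\mathbf x)\|\le\zeta$, then $p_b(\mathbf x)\ge2\kappa$ for every $b$.*

Thus an algorithm has to find a direction correlated with each $\mathbf r_T^b$. To measure the cost, consider a game on one block. A randomized player adaptively requests at most $\Lambda$ products of vectors with the matrices $O_{j,i}$ or their transposes. After some initial requests, $\mathbf r_0$ is revealed. Then $t_0$ sessions follow. In each, the player picks an index $i$ and a parity, and uses only the matrices $O_{j,i}$ with this $i$ and with $j$ of this parity. Finally, the player names a subspace $V$ of dimension at most $\Lambda$. Let $P_V$ be the orthogonal projection onto $V$.

**Lemma 6.** *For fixed $n,T,t_0,\Lambda$,*
$$\|P_V\mathbf r_T\|^2\le\binom{t_0}{T}n^{-T}+o_P(1),$$
*where $o_P(1)$ tends to zero in probability as $\bar d\to\infty$, uniformly over players.*

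**Theorem 2.** *There is a universal $c>0$ with the following property. Let $M\ge2$, $J\ge1$, $q\in(1,3]$, $\delta,\Delta,\varepsilon>0$ and $L\in[0,\infty]$. In some finite dimension, for every algorithm in the above model that makes at most $c\,\mathcal C_q(L)$ contacts, there is an instance such that:*

- *Assumption 1 holds uniformly, $f(\mathbf 0)-f_*\le\Delta$ and $L_q\le L$;*
- *the output is $\varepsilon$-stationary with probability at most $2/3$.*

Truncating a run at four times its expected cost shows that an always-correct method needs $\Omega(\mathcal C_q(L))$ contacts in expectation. It therefore needs $\Omega(\mathcal C_q(L)/S)$ rounds. Both bounds of Theorem 1 are thus optimal in this model.

## 5 CONCLUSION

In the value, gradient and proximal oracle model, the dimension-free contact complexity under second-order heterogeneity is $\Theta(\mathcal C_q(L))$ for each $q\in(1,3]$. One algorithm attains it for all $q$ and $L$. We have not bounded the local work needed for the subproblems, and our constants are not tuned for practice. The lower bound does not cover messages that encode a client's whole loss. We leave open the round complexity for $S>\sqrt M$.

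## A THEORY

### A.1 PROOF OF LEMMA 1

*Proof.* Let $h_m=f-f_m$ and $\mathbf e_t=\mathbf v_t-\nabla f(\mathbf w_t)$. Assumption 1 makes $\nabla h_m$ Lipschitz with constant $\sqrt M\delta$, and its uniform version does so with constant $\delta$. For admissible $S$, the constant is therefore at most $\sqrt M\delta/S=1/(8\eta)$. We have

$$\begin{aligned}P_t(\mathbf w)-P_t(\mathbf w_t)&=F(\mathbf w)-F(\mathbf w_t)+\langle\mathbf e_t,\mathbf w-\mathbf w_t\rangle+\frac1{2\eta}\|\mathbf w-\mathbf w_t\|^2\\&\quad-\big[h_m(\mathbf w)-h_m(\mathbf w_t)-\langle\nabla h_m(\mathbf w_t),\mathbf w-\mathbf w_t\rangle\big].\end{aligned}$$

The bracket is at most $\|\mathbf w-\mathbf w_t\|^2/(16\eta)$, and $F$ is bounded below. Hence $P_t$ is coercive and has a minimizer. The identity and its gradient also give

$$F(\mathbf w_{t+1})-F(\mathbf w_t)\le-\frac{7s_t^2}{16\eta}+\|\mathbf e_t\|s_t,\qquad\|\nabla F(\mathbf w_{t+1})\|\le\frac\xi4+\frac{9s_t}{8\eta}+\|\mathbf e_t\|.\tag{4}$$

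Let $\tau$ be the last value of $t$ in one attempt. The stopping rule gives $\tau+1\le\lceil M/S\rceil$, so an attempt takes $O(M/S)$ rounds.

The sequence $\mathbf e_{t\wedge\tau}$ is a martingale starting at zero. For $t<\tau$, its increment has conditional second moment at most $\delta^2s_t^2/S$. Since $\sum_{t<\tau}s_t^2\le M\rho^2/S$,

$$\mathbb E\|\mathbf e_\tau\|^2\le\frac{\delta^2M\rho^2}{S^2}=\Big(\frac\xi{32}\Big)^2.$$

By Doob's inequality, with probability at least $3/4$ we have $\|\mathbf e_t\|\le\xi/16=\rho/(4\eta)$ for all $t\le\tau$. Assume this event. By (4), each step with $s_t>\rho$ lowers $F$ by at least $3s_t^2/(16\eta)$.

If $s_\tau>\rho$, the total decrease is at least

$$\frac{3M\rho^2}{16\eta S}=\frac{3\sqrt M\xi^2}{2048\delta}\ge\frac{\xi^2}\lambda.$$

If $s_\tau\le\rho$, then (4) gives $\|\nabla F(\mathbf w_{\tau+1})\|\le\xi$. When $\tau=0$, the value of $F$ has not increased, because $\mathbf e_0=\mathbf 0$. When $\tau\ge1$, the last step raises $F$ by at most $\rho^2/(28\eta)$, which is less than the decrease in the first step.

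Each attempt therefore passes (1) with probability at least $3/4$. □

### A.2 PROOF OF LEMMA 2

*Proof.* Let $P$ be the Taylor polynomial of $f$ at $\mathbf x$ of degree $\lceil q\rceil\le3$. Taylor's formula gives

$$|f(\mathbf z)-P(\mathbf z)|\le L_q\|\mathbf z-\mathbf x\|^{q+1},\qquad\|\nabla^2f(\mathbf z)-\nabla^2P(\mathbf z)\|\le L_q\|\mathbf z-\mathbf x\|^{q-1}.$$

Interpolation on the grid reproduces $P|_\Pi$, and its operator norm in the supremum norm is universal. So the interpolant differs from $f$ by at most $CL_qR^{q+1}$ on the search disc, for some $C\ge1$.

Take $c_0=(2C\cdot240^4)^{-1}$. Then $\Phi\le\Phi_*$ implies $2CL_qR^{q+1}\le\Phi$, so the returned point minimizes $f$ on the disc to within $\Phi$. Since there was no descent, on the disc we have

$$f\ge f(\mathbf x_0)-2\Phi,\qquad|f-P|\le\Phi,\qquad\|\nabla^2f-\nabla^2P\|\le\Phi/R^2.$$

By regularity of $\mathbf x$, it follows that on the disc

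$$P\ge\psi(\mathbf x)-4\Phi\ge f(\mathbf x)-4\Phi.\tag{5}$$

(a) For a unit vector $\mathbf e$ parallel to $\Pi$, write $P(\mathbf x+tR\mathbf e)-f(\mathbf x)=\alpha_1t+\alpha_2t^2+\alpha_3t^3$. Applying (5) at $t=\pm1$ and $t=\pm\frac12$ gives

$$|\alpha_1+\alpha_3|\le\alpha_2+4\Phi,\qquad|\alpha_1+\alpha_3/4|\le\alpha_2/2+8\Phi.$$

Hence $\alpha_2\ge-4\Phi$ and $|\alpha_3|\le2\alpha_2+16\Phi$. For $|t|\le1/12$, we obtain

$$\begin{aligned}R^2\nabla^2\psi(\mathbf x+tR\mathbf e)[\mathbf e,\mathbf e]&\ge2\alpha_2+6\alpha_3t-\Phi+2\gamma R^2\\&\ge\alpha_2-9\Phi+2\gamma R^2\\&\ge\max\{\gamma R^2,\ \alpha_2+\gamma R^2\}.\end{aligned}$$

The last entry equals $\frac12R^2\nabla^2\psi(\mathbf x)[\mathbf e,\mathbf e]$. By (2), $\|\mathbf z-\mathbf x\|\le R/12$. Integrating twice along the segment, from either end, proves (a).

(b) Part (a) gives

$$\|\mathbf a\|^2+\|\mathbf b\|^2\le2\omega/\gamma,\qquad\nabla^2\psi(\mathbf x)[\mathbf a,\mathbf a]+\nabla^2\psi(\mathbf x)[\mathbf b,\mathbf b]\le4\omega.$$

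If $\omega=0$, then $\mathbf a=\mathbf b=\mathbf 0$ and the claim holds. Otherwise let $\tau=\sqrt{2\Phi/\omega}\ge1$. For $(s,t)\in[-1,1]^2$, the point $\mathbf z(s,t)=\mathbf x+\tau(s\mathbf a+t\mathbf b)$ lies within $\sqrt{8\Phi/\gamma}\le R$ of $\mathbf x$. Consider

$$G(s,t)=P(\mathbf z(s,t))+\gamma\|\mathbf z(s,t)-\mathbf x_0\|^2-\psi(\mathbf x).$$

This polynomial has total degree at most three and vanishes at the origin. By (5), $G\ge-4\Phi$ on the square. Only the monomials $s^2$ and $t^2$ contribute to its mean over the square, which is

$$\frac{\tau^2}6\big(\nabla^2\psi(\mathbf x)[\mathbf a,\mathbf a]+\nabla^2\psi(\mathbf x)[\mathbf b,\mathbf b]\big)\le\frac{4\Phi}3.$$

So the nonnegative polynomial $G+4\Phi$ has $L^1$ norm $O(\Phi)$. All norms on the space of bivariate cubics are equivalent, and therefore $\|\nabla^2G\|=O(\Phi)$ on the square.

The points $\mathbf x+\mathbf a$ and $\mathbf x+\beta\mathbf b$ correspond to $(1/\tau,0)$ and $(0,\beta/\tau)$, whose squared distance is at most $\omega/\Phi$. Thus the polynomial part of $\psi$ contributes $O(\omega)$ to $D(\mathbf x+\beta\mathbf b,\mathbf x+\mathbf a)$. The remainder $f-P$ contributes at most

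$$\frac\Phi{2R^2}\|\beta\mathbf b-\mathbf a\|^2\le\frac{2\Phi\omega}{\gamma R^2}\le\omega.\qquad\square$$

### A.3 PROOF OF LEMMA 3

*Proof.* The coefficients satisfy $\theta_k^2-\theta_k=\theta_{k+1}^2$ and $\theta_{k+1}+\frac12\le\theta_k\le2\theta_{k+1}$. Put

$$\mathbf g_k=\nabla\psi(\mathbf x_k),\qquad\mathbf s_k=\mathbf x_k-\mathbf x_{k-1},\qquad\mathbf e_k=\nabla\phi_k(\mathbf x_k),$$

so that $\|\mathbf e_k\|\le\xi_k$. The updates give

$$\theta_k\mathbf u_k=(\theta_k-1)\mathbf u_{k-1}+\mathbf g_k,\qquad\mathbf d_k=\theta_k(\mathbf u_k-\mathbf u_{k-1}),\qquad\lambda\mathbf s_k=\mathbf e_k-\theta_k\mathbf u_k.\tag{6}$$

We first prove regularity. Let $E_k=\psi(\mathbf x_k)+\theta_k^2\|\mathbf u_k\|^2/(2\lambda)$, so that $E_0=f(\mathbf x_0)$. By definition, $\psi(\mathbf x_k)-\psi(\mathbf x_{k-1})+D_k=\langle\mathbf g_k,\mathbf s_k\rangle$. By (6),

$$\begin{aligned}2\lambda\langle\mathbf g_k,\mathbf s_k\rangle&=2\langle\mathbf g_k,\mathbf e_k\rangle-\|\mathbf g_k\|^2+(\theta_k-1)^2\|\mathbf u_{k-1}\|^2-\theta_k^2\|\mathbf u_k\|^2\\&\le\xi_k^2+\theta_{k-1}^2\|\mathbf u_{k-1}\|^2-\theta_k^2\|\mathbf u_k\|^2.\end{aligned}$$

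Since $\xi_k^2\le\lambda\Phi/N$, this yields

$$E_k+D_k\le E_{k-1}+\frac\Phi{2N}.\tag{7}$$

Suppose inductively that $\mathbf x_0,\dots,\mathbf x_{k-1}$ are regular and $D_1,\dots,D_{k-1}\ge0$. Epochs do not increase $\phi_k$, so each output $\mathbf z$ in iteration $k$ satisfies

$$\psi(\mathbf z)\le\phi_k(\mathbf z)\le\phi_k(\mathbf x_{k-1})\le E_{k-1}\le f(\mathbf x_0)+\Phi/2.$$

It is therefore regular unless it gives descent. If iteration $k$ is completed, its search gave no descent, and Lemma 2(a) shows that $D_k\ge0$. This closes the induction. Summing (7) and using $E_j>f(\mathbf x_0)-\Phi$ gives $\sum_{k\le j}D_k\le2\Phi$.

We turn to (3). Let $G_k=\psi(\mathbf x_k)-\ell_k(\mathbf x_k)$. Then $G_0=\Phi$, and $G_k=(1-1/\theta_k)(\psi(\mathbf x_k)-\ell_{k-1}(\mathbf x_k))$ for $k\ge1$. The recursion for $\theta_k$ gives

$$\mathcal L_{k-1}=\frac{G_{k-1}}{\theta_k^2}+\frac{\|\mathbf u_{k-1}\|^2}{2\lambda}\qquad(1\le k\le N).\tag{8}$$

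Moreover, $\psi(\mathbf x_k)-\ell_{k-1}(\mathbf x_k)=G_{k-1}+\langle\mathbf d_k,\mathbf s_k\rangle-D_k$, and by (6),

$$\lambda\langle\mathbf d_k,\mathbf s_k\rangle=\langle\mathbf d_k,\mathbf e_k\rangle-\frac12\|\mathbf d_k\|^2-\frac{\theta_k^2}2\big(\|\mathbf u_k\|^2-\|\mathbf u_{k-1}\|^2\big).$$

Using $\langle\mathbf d_k,\mathbf e_k\rangle\le\frac14\|\mathbf d_k\|^2+\xi_k^2$, we arrive at

$$\mathcal L_k+\frac1{\theta_k^2}\Big(D_k+\frac{\|\mathbf d_k\|^2}{4\lambda}\Big)\le\mathcal L_{k-1}+\frac\Phi{N\theta_1^2}.$$

Summing over $k\le j$ proves (3). □

### A.4 PROOF OF LEMMA 4

*Proof.* We keep the notation of Appendix A.3 and exclude the three possible causes of failure.

*The test in line 3.* By Lemma 3, both $\mathbf z$ and $\mathbf x_i$ are regular. If the search gave no descent, Lemma 2(a) would contradict $D(\mathbf z,\mathbf x_i)<0$. So the cycle reports descent before it can report failure.

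*The epoch budget.* First consider any iteration $k$, possibly unfinished. A point $\mathbf z$ that passes line 3 has $\psi(\mathbf z)\ge\ell_{k-1}(\mathbf z)$. Replacing $\psi$ by $\ell_{k-1}$ in $\phi_k$ and minimizing gives

$$\phi_k(\mathbf z)\ge\psi(\mathbf x_{k-1})-G_{k-1}-\frac{2\theta_k-1}{2\lambda}\|\mathbf u_{k-1}\|^2.$$

Consequently,

$$\phi_k(\mathbf x_{k-1})-\phi_k(\mathbf z)\overset{(8)}{\le}\theta_k^2\mathcal L_{k-1}\overset{(3)}{\le}\frac{2N\xi_k^2}\lambda.$$

An epoch that is followed by another one in the same iteration passes line 3, and by (1) it lowers $\phi_k$ by at least $\xi_k^2/\lambda$. Hence one iteration calls for at most $2N+1$ epochs.

Completed iterations satisfy a better bound. Put $\beta_k=\theta_k/\theta_{k-1}$ and $\mathbf e_0=\mathbf 0$, and note that $D_0=0$. By (6),

$$\lambda(\tilde{\mathbf x}_k-\mathbf x_k)=\mathbf d_k+\beta_k\mathbf e_{k-1}-\mathbf e_k,\qquad\|\beta_k\mathbf e_{k-1}\|\le\xi_k.$$

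Lemma 3 allows us to apply Lemma 2(b) with $\mathbf x=\mathbf x_{k-1}$, $\mathbf a=\mathbf s_k$, $\mathbf b=\mathbf s_{k-1}$ and $\omega=D_k+D_{k-1}$. We get

$$\begin{aligned}\phi_k(\tilde{\mathbf x}_k)-\phi_k(\mathbf x_k)&=D(\tilde{\mathbf x}_k,\mathbf x_k)+\frac{\|\mathbf d_k+\beta_k\mathbf e_{k-1}\|^2-\|\mathbf e_k\|^2}{2\lambda}\\&\le C_1(D_k+D_{k-1})+\frac{\|\mathbf d_k\|^2+\xi_k^2}\lambda.\end{aligned}$$

The iteration starts at a point no worse than $\tilde{\mathbf x}_k$, so its number of epochs is at most

$$2+\frac{N\theta_1^2}{\Phi\theta_k^2}\Big(C_1(D_k+D_{k-1})+\frac{\|\mathbf d_k\|^2}\lambda\Big).$$

By (3) and $\theta_k^{-2}\le4\theta_{k-1}^{-2}$, the completed iterations use at most $(10C_1+10)N$ epochs together. At most one iteration is unfinished. The budget $C_2N$ with $C_2=10C_1+13$ is therefore sufficient.

*The final test.* Since $\theta_N=1$, we have $\mathbf u_N=\nabla\psi(\mathbf x_N)$. From (3) and $\theta_1\ge N/2$,

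$$\|\nabla\psi(\mathbf x_N)\|^2\le\frac{4\lambda\Phi}{\theta_1^2}\le16\gamma\Phi.$$

Together with (2), this gives $\|\nabla f(\mathbf x_N)\|\le(4+2\sqrt2)\sqrt{\gamma\Phi}\le\varepsilon$. □

### A.5 PROOF OF THEOREM 1

*Proof.* The output is checked by a full evaluation, so only the cost needs proof. Fix $q$ and take $L=L_q$. Put

$$a=\frac{\lambda\Delta}{\varepsilon^2}=700A,\qquad\Phi_{\min}=\min\{\Delta,\Phi_*/2\},\qquad b=\frac\Delta{\Phi_{\min}},\qquad W=\min\{a,\sqrt{ab}\}.$$

Then $1\le b\le1+2B/c_0$, with $b=\infty$ if $L_q=\infty$. By Lemma 4, $\Phi$ never falls below $\Phi_{\min}$.

Each cycle has $\Phi>\varepsilon^2/\lambda$, and hence $N\le8\sqrt{\lambda\Phi}/\varepsilon$. Whatever its outcome, it uses $O(N)$ epochs and additional full evaluations.

The cycles that do not report descent have distinct values $\Phi=2^{-i}\Delta$, so their values of $N$ sum to $O(\sqrt a)$. Cycles occur only when $a>1$, and then $\sqrt a\le W$.

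The cycles that report descent satisfy $\sum\Phi\le\Delta$. For them,

$$\sum N\le\frac{8\sqrt\lambda}\varepsilon\cdot\frac\Delta{\sqrt{\max\{\Phi_{\min},\varepsilon^2/\lambda\}}}=8W.$$

By (1), the last stage of Algorithm 1 uses at most $1+a$ epochs. It is reached only if $\Phi_{\min}\le\varepsilon^2/\lambda$. This means $a\le b$, and then $W=a$.

On every run, the number of epochs and additional full evaluations is thus $O(1+W)$. By Lemma 1, each takes $O(M/S)$ rounds in conditional expectation. Since $M(1+W)=O(\mathcal C_q(L_q))$ and a round has at most $S$ contacts, both bounds follow. The algorithm does not depend on $q$, so they hold for all $q$ at once. □

### A.6 PROOF OF COROLLARY 1

*Proof.* For $j=0,1,\dots$, run Algorithm 1 from the previous output with gap bound $\Delta_j=2^{-j}\Delta$ and accuracy $\sqrt{\mu\Delta_j}$. The assumed inequality shows that the new gap is at most $\Delta_j/2$.

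In run $j$ we have $A=\delta/(\sqrt M\mu)$ and $B=B_j=B_02^{-j(q-1)/(2q)}$. The run costs $O(M+M\sqrt A+M\sqrt{AB_j})$ contacts in expectation. Sum over $\lceil\log_2(\Delta/\varepsilon')\rceil$ runs and use $\sum_j\sqrt{B_j}=O(\sqrt{B_0}/(q-1))$. □

### A.7 PROOF OF LEMMA 5

*Proof.* We first show that $Q$ is strongly convex. Let $\mathbf z_j=a_j\mathbf x_j-a_{j-1}U_j\mathbf x_{j-1}$ and $\|\mathbf z\|^2=\sum_j\|\mathbf z_j\|^2$. For $0<j<T$, the triangle and Cauchy–Schwarz inequalities give $T\|\mathbf x_j\|\le\sqrt T(\|\mathbf x_0\|+\|\mathbf z\|)$. Squaring and summing yields $\|\mathbf x\|^2\le6Q(\mathbf x)$, that is, $\nabla^2Q\succeq I/3$.

We argue by induction on $b$ and drop the superscript. Let $\nu=\sqrt{1+\|\mathbf x_T\|^2}$, so that $\nabla_{\mathbf x_T}p_b=\mathbf r_T/\nu-p_b\mathbf x_T/\nu^2$. At the given point, the gradient of $F$ in block $b$ equals the gradient of the quadratic

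$$Q(\mathbf x)+\frac\tau2\|\mathbf x_T\|^2-\alpha\langle\mathbf r_0,\mathbf x_0\rangle-\beta\langle\mathbf r_T,\mathbf x_T\rangle,\tag{9}$$

whose coefficients are frozen as follows.

- For $b=1$, $\alpha=1$. For $b>1$, the induction hypothesis gives $\sigma(p_{b-1})=1$, so $\alpha=(1+\langle\mathbf r_0,\mathbf x_0\rangle^2)^{-1}$.
- For $b<K$, $\beta=\sigma'(p_b)h(\langle\mathbf r_0^{b+1},\mathbf x_0^{b+1}\rangle)/\nu$ and $\tau=\beta p_b/\nu$. For $b=K$, both are zero.

Since $0<h<4$ and $\sigma'$ is supported in $[\kappa,2\kappa]$, we have $\beta\ge0$ and $0\le\tau\le16$. By strong convexity, the block lies within $3\zeta$ of the minimizer of (9).

The relations $U_j\mathbf r_{j-1}=\mathbf r_j$ and $U_j^\top\mathbf r_j=\mathbf r_{j-1}$ show that the Hessian of (9) preserves the subspace of vectors $(t_j\mathbf r_j)_{j=0}^T$. The minimizer therefore lies in this subspace. Minimizing over $t_1,\dots,t_{T-1}$ reduces the link terms to $\frac12(t_T-t_0)^2$. Thus $2t_0-t_T=\alpha$ and $(2+\tau)t_T-t_0=\beta$, which gives

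$$t_0=\frac{(2+\tau)\alpha+\beta}{3+2\tau}\in[0,\alpha+\beta],\qquad t_T=\frac{\alpha+2\beta}{3+2\tau}\ge\frac{\alpha+\beta}{35}.$$

If $\beta\le1$, then $|\langle\mathbf r_0,\mathbf x_0\rangle|\le2+3\zeta\le3$, and so $\alpha\ge1/10$. In all cases, then, $t_T\ge1/350$. The map $\mathbf y\mapsto\mathbf y/\sqrt{1+\|\mathbf y\|^2}$ is 1-Lipschitz, so $p_b\ge1/351-3\zeta>2\kappa$. □

### A.8 PROOF OF LEMMA 6

*Proof.* Let time $0$ be the moment when $\mathbf r_0$ is revealed, and time $t$ the end of session $t$. Let $W_{j,i}(t)$ be spanned by the inputs of the requests to $O_{j,i}$ and the outputs of the requests to $O_{j,i}^\top$ up to time $t$. The player knows $O_{j,i}$ on this subspace. Define

$$X_0(t)=1,\qquad X_j(t)=\frac1n\sum_{i=1}^n\|P_{W_{j,i}(t)}\mathbf r_{j-1}\|^2\le1.$$

We claim that every subspace $V$ of dimension at most $\Lambda$ that is determined by the player's information at time $t$ satisfies

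$$\|P_V\mathbf r_j\|^2\le X_j(t)+o_P(1).\tag{10}$$

This is trivial for $j=0$. For $j\ge1$, condition on the player's randomness, the transcript, $\mathbf r_0$, and all matrices whose first index is not $j$. This fixes $V$ and $\mathbf r_{j-1}$. Each request is determined by earlier answers, so the transcript constrains each $O_{j,i}$ only through its restriction to $W_{j,i}(t)$. By invariance of Haar measure, the restrictions to the orthogonal complements are independent uniform isometries onto the complements of the known images.

In the $i$-th component of $\mathbf r_j=U_j\mathbf r_{j-1}$, split $\mathbf r_{j-1}$ along $W_{j,i}(t)$ and its complement. This writes $\mathbf r_j$ as a fixed vector of squared norm $X_j(t)$ plus a centered random vector with covariance at most $I/(\bar d-\Lambda)$. The projection of the latter onto $V$ has second moment at most $\Lambda/(\bar d-\Lambda)$. This proves (10).

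The subspaces $W_{j,i}(0)$ and the matrices are jointly independent of $\mathbf r_0$, and $\mathbf r_{j-1}$ is an isometric image of $\mathbf r_0$. Hence $\mathbb EX_j(0)\le\Lambda/\bar d$ for $j\ge1$.

Now suppose session $t$ uses index $i$. If $j$ does not have the chosen parity, then $X_j(t)=X_j(t-1)$. If it does, only the $i$-th summand of $X_j$ changes, and $X_{j-1}(t)=X_{j-1}(t-1)$. We bound that summand by (10) at level $j-1$, with $V=W_{j,i}(t)$. In both cases,

$$X_j(t)\le X_j(t-1)+\frac1nX_{j-1}(t-1)+o_P(1).$$

By Pascal's rule, $X_j(t)\le\binom tjn^{-j}+o_P(1)$. One more application of (10) proves the lemma. None of the error estimates depends on the player. □

### A.9 PROOF OF THEOREM 2

*Proof.* **The term $M$.** We use the standard hidden-client argument; see, for example, Wang (2026). Draw a client $m_*$ and a sign $\iota$ uniformly, and on $\mathbb R$ let

$$f_m(x)=\frac{\varepsilon^2}\Delta x^2-2M\iota\varepsilon x\,\mathbf 1\{m=m_*\}.$$

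The gap is $\Delta$, all Hessians agree, and $L_q=0$. The two signs give disjoint sets of $\varepsilon$-stationary points. With at most $M/4$ contacts, $m_*$ is found with probability at most $1/4$. Otherwise the output is independent of $\iota$. The success probability is thus at most $5/8$.

This proves the theorem whenever $A$ is below a universal constant. From now on we assume $c_1A\ge4$, where $c_1\le1$ is a small constant fixed below.

**The clients.** Since $U_j$ is an isometry, expanding $Q^b$ leaves multiples of $\|\mathbf x_j^b\|^2$ and the cross terms

$$-\frac{a_{j-1}a_j}{\sqrt n}\big\langle(\mathbf x_j^b)_i,\ O_{j,i}^b\mathbf x_{j-1}^b\big\rangle,$$

where $(\cdot)_i$ is the $i$-th of the $n$ components. Label $2n$ clients by an index $i$ and a parity. Such a client receives $M$ times each cross term with this $i$ and with $j$ of this parity. Every client, including the unlabeled one if $M$ is odd, also receives all terms of $F$ that are not cross terms. The resulting functions $F_m$ average to $F$.

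The cross terms of one client act on disjoint groups of variables, so their Hessian has norm at most $MT^2/\sqrt n\le\sqrt{3M}\,T^2$. Different gates also act on disjoint variables. The functions $\sigma$, $h$ and $\mathbf y/\sqrt{1+\|\mathbf y\|^2}$ and their derivatives up to order four are bounded independently of dimension. Hence

$$\|\nabla^2F_m\|\le C\sqrt MT^2,\qquad\|\nabla^3F\|\le C,\qquad\|\nabla^4F\|\le C,$$

and these bounds remain valid if gates are deleted. The last two imply that $F$ has $L_q\le2C$ for all $q\in(1,3]$. If $K=1$, then $F$ is quadratic and $L_q=0$.

**Scaling.** Choose

$$K=\max\{1,\lfloor c_1\min\{A/4,B\}\rfloor\},\qquad T=\big\lfloor\sqrt{c_1A/K}\big\rfloor\ge2,\qquad\varrho=\frac{\zeta\Delta}{4K\varepsilon}.$$

With extra variables $\mathbf y\in\mathbb R^M$, indexed cyclically, set

$$f_m(\mathbf x,\mathbf y)=\frac{\varepsilon\varrho}\zeta F_m(\mathbf x/\varrho)+\frac\delta4(y_{m+1}^2-y_m^2).$$

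The $\mathbf y$-terms cancel in $f$, and $\|\nabla f\|\le\varepsilon$ is equivalent to $\|\nabla F(\mathbf x/\varrho)\|\le\zeta$. We check the requirements on the instance.

- Since $F(\mathbf 0)=0$ and $F\ge-4K$, the gap is at most $\Delta$.
- The $\mathbf x$-Hessian of $f_m$ has norm $O(\delta KT^2/A)$, which is at most $\delta/4$ for small $c_1$. So Assumption 1 holds uniformly.
- If $K=1$ or $L=\infty$, then $L_q\le L$ is immediate. Otherwise $K\le c_1B$, and for small $c_1$,
$$L_q\le\frac{2C\varepsilon}{\zeta\varrho^q}=\frac{2C}\zeta\Big(\frac{4K}{\zeta B}\Big)^qL\le L.$$

For $\eta>2/\delta$, the proximal problem is unbounded below in $y_m$. For $\eta\le2/\delta$, its $\mathbf x$-part is strongly convex. The $\mathbf y$-part carries no information about the random instance. We may therefore work with $F_m$ and consider only strongly convex proximal problems.

**A simulated run.** Let $t_0=\max\{1,\lfloor\kappa^2nT/(4e)\rfloor\}$. Then

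$$\binom{t_0}Tn^{-T}\le\frac{\kappa^2}4,$$

because the left side is zero if $t_0<T$ and is at most $(et_0/(nT))^T$ otherwise. Divide $Kt_0$ contacts into $K$ phases of length $t_0$. In phase $b$, answer the calls using $F_m$ with gates $b,b+1,\dots$ deleted.

Fix $b$, and treat the other blocks as private randomness. We verify that phases $1,\dots,b$ form an instance of the game in Lemma 6. The vector $\mathbf r_0^b$ is not used before phase $b$, and gate $b$ is absent throughout. Values and gradients need only products with the contacted client's matrices in block $b$ and with their transposes.

For a proximal call centered at $\mathbf z$, consider one of the client's matrices $O=O_{j,i}^b$. The variable $\mathbf w=(\mathbf x_j^b)_i$ appears in no remaining gate and in no other cross term of this client. It enters the proximal objective only through

$$\frac\alpha2\|\mathbf w\|^2-\big\langle\mathbf w,\ \beta O\mathbf x_{j-1}^b+(\mathbf z_j^b)_i/\eta\big\rangle,$$

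with known scalars $\alpha,\beta>0$. Minimizing over $\mathbf w$ leaves $-\frac1{2\alpha}\|\beta O\mathbf x_{j-1}^b+(\mathbf z_j^b)_i/\eta\|^2$. By orthogonality, this depends on $O$ only through $O^\top(\mathbf z_j^b)_i$. Once the remaining variables are computed, one product with $O$ recovers $\mathbf w$.

So each contact in phase $b$ is one session, the earlier contacts are initial requests, and the total number of products is bounded independently of $\bar d$.

Let $V_b$ be spanned by the $\mathbf x_T^b$-components of all query points and proximal answers in phases $1,\dots,b$. For $b=K$, include the output as well. By Lemma 6 and a union bound, with probability tending to one as $\bar d\to\infty$,

$$\|P_{V_b}\mathbf r_T^b\|<\kappa\qquad\text{for all }b\le K.$$

**The true run.** On this event, every query point and proximal answer of phase $b$ has $p_{b'}<\kappa$ for all $b'\ge b$. The deleted gates thus vanish near these points, and the simulated values and gradients are correct. Each simulated proximal answer is stationary for the true proximal problem. That problem is strongly convex, so this answer is correct too. By induction over the calls, the true and simulated runs coincide.

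The output then has $p_K<\kappa$, so by Lemma 5 it is not $\varepsilon$-stationary. For $\bar d$ large enough, independently of the algorithm, the success probability over the random instance is at most $2/3$. The same bound therefore holds for some fixed instance.

Finally, $t_0=\Omega(MT)$, $T=\Omega(\sqrt{A/K})$ and $K=\Omega(\min\{A,1+B\})$. Since $A\ge1$, the number of contacts covered by the argument is

$$Kt_0=\Omega\big(M\sqrt{AK}\big)=\Omega\Big(M\min\big\{A,\sqrt{A(1+B)}\big\}\Big)=\Omega(\mathcal C_q(L)).\qquad\square$$
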